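# A short consistency proof for the grid-search estimation of worst-case dependence structures

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inputs of a reliability model are known only through their marginal distributions, a conservative risk indicator can be obtained by minimizing an output quantile over a family of copulas. Benoumechiara, Michel, Saint-Pierre and Bousquet proved that a grid search with simulated quantiles estimates both the minimum and the minimizer consistently. This note gives a short, self-contained proof of their theorem. An elementary binomial tail bound shows that the empirical quantile has the correct limit along any convergent sequence of grid points. Both conclusions then follow by passing to the limit in the inequality that defines the estimator. The proof needs no modulus of increase, no quantile process, no Dvoretzky–Kiefer–Wolfowitz inequality and no preliminary continuity result for the quantile. It also works under weaker assumptions and gives almost sure convergence.

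## 1 Introduction

The safety of an industrial component is often assessed by propagating random inputs through a computer code and comparing a quantile of the output with an admissible limit. Experiments usually inform on one input at a time, which leaves the dependence between inputs unspecified. Benoumechiara, Michel, Saint-Pierre and Bousquet [1] proposed to retain the most penalizing member of a parametric copula family, and to locate it by simulation on a grid. Their Theorem 1 states that this procedure is consistent. A journal version appeared as [2]; the numbering and comparisons below are based on [1] only.

The proof in [1] has three parts. The first establishes uniform convergence of the empirical quantiles over the grid. It converts a modulus of increase into a modulus of continuity, passes to the uniform quantile process, and applies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The second shows that the true quantile is continuous in the copula parameter. The third deduces convergence of the minimum and then, by a separation argument, of the minimizer.

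Related questions are classical in stochastic optimization. Ensor and Glynn [4] studied how many simulations per grid point a consistent grid search requires. Luedtke and Ahmed [7] combined binomial tail bounds with a union bound for problems with probabilistic constraints. Ivanov and Kibzun [6] proved convergence of sample approximations for probability and quantile criteria, using hypo-convergence of the sample probability functions. In such approximations one sample serves for all decisions, whereas here a new sample may be drawn at each grid point.

The aim of this note is to replace the three parts above by one convergence statement and one inequality. The ideas involved are standard. Bracketing a quantile between two fixed thresholds is a textbook device; see [9, Section 2.3] and, for the convergence of quantiles, [10, Lemma 21.2]. Taking limits along moving points is the method of continuous convergence; see [8, Chapter 7] and, for random functions, [11]. The tail bound is a weak form of those of Chernoff [3] and Hoeffding [5]. The contribution is to combine them into a direct proof of the theorem of [1]. No result from these references is assumed.

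Section 2 describes the framework and states the theorem. Section 3 comments on the assumptions, and Section 4 compares the two proofs. The whole proof is in Appendix A, which depends on Section 2 only.

## 2 Minimization of the output quantile

### 2.1 Copula-based framework

Let $\eta:\mathbb R^d\to\mathbb R$ be measurable and let $F_1,\dots,F_d$ be fixed marginal cumulative distribution functions (CDFs). Let $(C_\theta)_{\theta\in\Theta}$ be a family of copulas indexed by a nonempty compact set $\Theta\subset\mathbb R^p$. The input distribution $P_\theta$ has CDF $C_\theta(F_1(x_1),\dots,F_d(x_d))$, and $G_\theta$ denotes the CDF of $\eta(\mathbf X)$ when $\mathbf X\sim P_\theta$.

For a CDF $G$ and $u\in(0,1)$, put $G^{-1}(u)=\inf\{y: G(y)\ge u\}$. A level $\alpha\in(0,1)$ is fixed throughout. The output quantile and the worst quantile are

$$
q(\theta)=G_\theta^{-1}(\alpha),\qquad q^\star=\inf_{\theta\in\Theta}q(\theta).
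$$

### 2.2 Estimation by grid search

At stage $n$, the search uses a grid $\Gamma_n\subset\Theta$ with $N_n$ points, written $\Theta_{N_n}$ in [1]. The grids satisfy

$$
\operatorname{dist}(\theta,\Gamma_n)\to0\quad\text{for every }\theta\in\Theta,
\qquad\text{and}\qquad \log N_n=o(n). \tag{1}
$$

This includes the setting of [1], where the mesh tends to zero and $N_n\lesssim n^\beta$. (The mesh condition (11) of [1] is printed with a supremum over grid points where a minimum is intended, and $N_n\to\infty$ is implicit. Either reading of (11) gives the first part of (1).)

For each $\theta\in\Gamma_n$, one simulates $n$ i.i.d. outputs with CDF $G_\theta$. Let $\widehat G_{n,\theta}$ be their empirical CDF, and set

$$
\hat q_n(\theta)=\widehat G_{n,\theta}^{-1}(\alpha),\qquad
\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Gamma_n}\hat q_n(\theta),
$$

with ties broken by any measurable rule. All samples are placed on one probability space, which can always be arranged by taking a product over $n$. The dependence between samples attached to different grid points or different stages is arbitrary.

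### 2.3 Consistency of the estimators

The hypotheses of [1] are the following.

**Assumption A.** Each $P_\theta$ has a Lebesgue density, and the copulas have densities $c_\theta(\mathbf u)$ that are jointly continuous on $\Theta\times[0,1]^d$.

**Assumption B.** Each $G_\theta$ is continuous.

**Assumption C.** Each $G_\theta$ is strictly increasing. Moreover, for each $\delta>0$, its increments over $[q(\theta)-\delta,q(\theta)]$ and $[q(\theta),q(\theta)+\delta]$ have a positive lower bound that does not depend on $\theta$.

**Assumption D.** The function $q$ has exactly one minimizer $\theta^*$ in $\Theta$.

Only two consequences of the first three assumptions will be used.

**Assumption A′.** For each $y\in\mathbb R$, the map $\theta\mapsto G_\theta(y)$ is continuous.

**Assumption C′.** $G_\theta(y)>\alpha$ whenever $y>q(\theta)$.

**Theorem 1.** *Suppose that Assumptions A, B and C hold, or merely A′ and C′. Then, almost surely, $\hat q_n(\hat\theta_n)\to q^\star$ and every cluster point of $(\hat\theta_n)$ minimizes $q$. In particular, for all $\varepsilon>0$,*

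$$
\mathbb P\big(|\hat q_n(\hat\theta_n)-q^\star|>\varepsilon\big)\longrightarrow0. \tag{2}
$$

*If Assumption D holds as well, then $\hat\theta_n\to\theta^*$ almost surely. In particular, for all $h>0$,*

$$
\mathbb P\big(\|\hat\theta_n-\theta^*\|>h\big)\longrightarrow0. \tag{3}
$$

(See Appendix A for the proof.)

Statements (2) and (3), under the unprimed assumptions and for grids of polynomial size, form Theorem 1 of [1].

## 3 A short study of the assumptions

### 3.1 About the copula family

Assumption A forces the copula densities to be bounded. It therefore excludes the Gaussian copula with nonzero correlation and the Clayton copula with positive parameter, both of which appear in the experiments of [1]. Assumption A′ is less restrictive, as two cases show.

First, suppose only that $\theta\mapsto c_\theta(\mathbf u)$ is continuous for each $\mathbf u$ in the open cube $(0,1)^d$. Probability densities that converge pointwise to a probability density converge in $L^1$ (Scheffé's lemma). Inequality (5) below then gives A′ for every measurable code $\eta$. This covers bivariate Gaussian copulas with $\Theta\subset(-1,1)$ and Clayton copulas with $\Theta\subset(0,\infty)$.

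Second, suppose that $\theta\mapsto C_\theta(\mathbf u)$ is continuous for each $\mathbf u$, that $\eta$ is continuous, and that B holds. If $\theta_k\to\theta$, the input CDFs converge pointwise, so $P_{\theta_k}\to P_\theta$ weakly. The output laws then converge weakly by continuity of $\eta$, and B turns this into A′. No density is required, so the family may contain the Fréchet–Hoeffding bounds.

### 3.2 About the growth of the output CDF

Assumption C′ cannot simply be removed, even when $\Theta$ is a single point. If $G_\theta(y)=\alpha$ for some $y>q(\theta)$, the central limit theorem gives

$$
\mathbb P\big(\hat q_n(\theta)>y\big)=\mathbb P\big(\widehat G_{n,\theta}(y)<\alpha\big)\longrightarrow\tfrac12,
$$

and (2) fails. By contrast, Theorem 1 shows that Assumption B and the uniform lower bound in Assumption C are superfluous.

## 4 Conclusion and discussion

The simplification comes from letting the parameter converge before inverting the CDF. In [1], the CDFs of all grid points are inverted simultaneously, which calls for a modulus of increase valid throughout $\Theta$. Continuity of $q$ and separation of its minimum must then be established by further arguments. These steps would remain if the DKW inequality were merely replaced by a more elementary bound.

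Along a convergent sequence of parameters, only the limiting CDF matters, and it is evaluated at two fixed thresholds. The minimum and the minimizer are then identified together, by inequality (8) below. Like the theorem of [1], the result is qualitative: rates of convergence would require quantitative versions of A′, C′ and (1).

## Appendix A. Proof of the consistency theorem

### A.1 Elementary facts

Since a CDF $G$ is nondecreasing and right-continuous,

$$
G^{-1}(u)\le y\iff u\le G(y). \tag{4}
$$

*C implies C′.* If $y>q(\theta)$, then $G_\theta(y)>G_\theta(q(\theta))\ge\alpha$.

*A implies A′.* Put $T(\mathbf u)=(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d))$. By (4), $T(\mathbf U)\sim P_\theta$ when $\mathbf U\sim C_\theta$. Thus $G_\theta(y)$ is the integral of $c_\theta$ over the set $\{\eta\circ T\le y\}$, and

$$
|G_{\theta'}(y)-G_\theta(y)|\le\int_{[0,1]^d}|c_{\theta'}-c_\theta|. \tag{5}
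$$

The right-hand side tends to zero as $\theta'\to\theta$, because $c$ is uniformly continuous on the compact set $\Theta\times[0,1]^d$.

*A binomial tail bound.* For $\theta\in\Gamma_n$, $y\in\mathbb R$ and $0<t\le1$,

$$
\mathbb P\big(|\widehat G_{n,\theta}(y)-G_\theta(y)|\ge t\big)\le2e^{-nt^2/4}. \tag{6}
$$

Indeed, the difference is the average of $n$ independent centered variables $Z_i\in[-1,1]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\,e^{\pm tZ_i/2}\le1+t^2/4\le e^{t^2/4}$. Markov's inequality then gives $\mathbb P(\pm\sum_i Z_i\ge nt)\le e^{-nt^2/2}e^{nt^2/4}$ for each sign.

### A.2 Proofs

**Proposition 1.** *Under A′ and C′, there is an event of probability one on which the following holds. For every infinite set $I\subset\mathbb N$ and every choice of points $\theta_n\in\Gamma_n$ converging to some $\theta$ along $I$,*

$$
\hat q_n(\theta_n)\longrightarrow q(\theta)\quad\text{along } I .
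$$

*Proof of Proposition 1.* By (6) and a union bound, $\max_{\theta\in\Gamma_n}|\widehat G_{n,\theta}(y)-G_\theta(y)|\ge t$ has probability at most $2N_ne^{-nt^2/4}$. This is summable in $n$ by (1). Applying the Borel–Cantelli lemma for each rational $y$ and each rational $t\in(0,1]$ gives, almost surely,

$$
\max_{\theta\in\Gamma_n}\big|\widehat G_{n,\theta}(y)-G_\theta(y)\big|\longrightarrow0\qquad\text{for all } y\in\mathbb Q. \tag{7}
$$

Fix an outcome satisfying (7). Let $\theta_n\to\theta$ along $I$, and take rationals $a<q(\theta)<b$. By (7) and A′, along $I$,

$$
\widehat G_{n,\theta_n}(a)\to G_\theta(a)<\alpha,\qquad
\widehat G_{n,\theta_n}(b)\to G_\theta(b)>\alpha,
$$

where the strict inequalities come from (4) and C′ respectively. By (4), $a<\hat q_n(\theta_n)\le b$ for all large $n\in I$. Since $a$ and $b$ can be arbitrarily close to $q(\theta)$, the claim follows. ∎

The event (7) does not depend on $I$ or on the points $\theta_n$, so these may be chosen after the samples have been seen.

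*Proof of Theorem 1.* Assumptions A′ and C′ hold, by hypothesis or by Section A.1. Fix an outcome in the event of Proposition 1, and suppose that $\hat\theta_n\to\bar\theta$ along an infinite set $I$. Given any $\theta\in\Theta$, condition (1) provides points $\theta_n\in\Gamma_n$ tending to $\theta$. Since $\hat\theta_n$ minimizes $\hat q_n$ on $\Gamma_n$, Proposition 1 yields

$$
q(\bar\theta)=\lim_{n\in I}\hat q_n(\hat\theta_n)\le\lim_{n\in I}\hat q_n(\theta_n)=q(\theta). \tag{8}
$$

Hence $\bar\theta$ minimizes $q$, and $\hat q_n(\hat\theta_n)\to q^\star$ along $I$. By compactness of $\Theta$, every infinite subset of $\mathbb N$ contains such an $I$, so the whole sequence $\hat q_n(\hat\theta_n)$ tends to $q^\star$. Under D, the only cluster point of $(\hat\theta_n)$ in the compact set $\Theta$ is $\theta^*$, so $\hat\theta_n\to\theta^*$. Almost sure convergence implies convergence in probability, which gives (2) and (3). ∎
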